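# Entropic dissimilarity, block tables, and the mutual information carried by $r$ factorial axes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bavaud's entropic dissimilarity represents the rows of a contingency table as a Euclidean cloud whose inertia about the average profile is the mutual information. We ask how much of this inertia $r$ factorial axes can carry. For $r\ge 8$ the maximum over tables of all sizes is exactly $\ln r$ nats, attained only by tables made of $r$ homogeneous diagonal blocks of equal mass. The bound $\ln r$ fails for every $r\le 7$. In that range the supremum is one nat for $r=1$, and we locate it only to within $0.2$ nat for $2\le r\le7$. For axes drawn through the barycenter of the cloud, we obtain the exact maximum for every $r$ and for a class of "root-concave" dissimilarities, which includes the entropic one and all power dissimilarities between Hellinger and chi-square.

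## 1 Introduction and notations

Consider a table of non-negative numbers $n_{jk}$, with $j\in J$, $k\in K$ and total $n$. Its row masses $\rho^*_j:=n_{j\bullet}/n$ and column masses $\rho_k:=n_{\bullet k}/n$ are assumed positive, and its independence quotients are $q_{jk}:=n_{jk}/(n\rho_j^*\rho_k)$. For any array $X$ we write
$$\langle X\rangle:=\sum_{jk}\rho^*_j\rho_kX_{jk}.$$
Products and functions of arrays are taken cell by cell, and $x_+:=\max(x,0)$.

**Property 1** *Each row and each column of $q$ has weighted mean 1. Hence*
$$\langle qZ\rangle=\langle Z\rangle\qquad\text{whenever } Z_{jk}=a_j+b_k .\tag{1}$$

**Definition 1** A **distortion** is a non-decreasing function $\varphi$ on $[0,\infty)$, differentiable on $(0,\infty)$, with $\varphi(0)=0$ and $\varphi(1)=1$. It defines the dissimilarity
$$D_{jj'}:=\sum_k\rho_k\,(\varphi(q_{jk})-\varphi(q_{j'k}))^2.\tag{2}$$
The **power** distortions are $\varphi(q)=q^\beta$ with $\beta>0$, and the **entropic** distortion is
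$$\varphi(q):=1+\operatorname{sgn}(q-1)\sqrt{\psi(q)},\qquad \psi(q):=q\ln q-q+1.\tag{3}$$

Up to a constant factor, these are $f$-dissimilarities in the sense of Bavaud (2002). He introduced the entropic one, in a normalization equal to twice (2), and observed that its inertia about the average profile $q\equiv1$ is the mutual information:
$$\langle(\varphi(q)-1)^2\rangle=\langle q\ln q\rangle=I(J:K).$$
He also stressed that, for non-linear $\varphi$, the average profile need not be mapped to the barycenter of the cloud. There are thus two factorial analyses.

**Definition 2** The **central eigenvalues** $\mu_1\ge\mu_2\ge\dots$ are the squared singular values of
$$M_{jk}:=\sqrt{\rho^*_j\rho_k}\,(\varphi(q_{jk})-1).$$
The **barycentric eigenvalues** $\lambda_1\ge\lambda_2\ge\dots$ are obtained by subtracting $\sum_l\rho^*_l\varphi(q_{lk})$ instead of 1. Both sequences are completed by zeros.

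By the theorem of Eckart and Young (1936),
$$\mu_1+\dots+\mu_r=\max_{\operatorname{rank}A\le r}\ \langle 2A(\varphi(q)-1)-A^2\rangle.\tag{4}$$

In the entropic case $\sum_i\mu_i=I(J:K)$, so that (4) is the share of the mutual information visible on an $r$-dimensional map. The mutual information is unbounded as the table grows. *How large can the visible share be?* The following tables are natural candidates.

**Definition 3** An **$m$-block table** is one whose rows and columns split into classes $J_1,\dots,J_m$ and $K_1,\dots,K_m$, each of mass $1/m$, with $q=m$ on every $J_i\times K_i$ and $q=0$ elsewhere.

For such a table $\varphi(q)=tq$, where $t=\varphi(m)/m$. Its barycentric eigenvalues are $t^2$, repeated $m-1$ times, and its central eigenvalues are these together with $(1-t)^2$. Hence
$$\lambda_1+\dots+\lambda_{m-1}=(m-1)t^2,\qquad \mu_1+\dots+\mu_m=1-2t+mt^2.\tag{5}$$

For $\varphi(q)=q$, both analyses reduce to Correspondence Analysis and the answer is classical: every eigenvalue is at most 1, so that $r$ axes carry at most $r$ (Benzécri 1973). Calmon et al. (2017) study these partial sums as measures of dependence. Hellinger and power versions of the method were developed by Escofier (1978), Greenacre (2009) and Beh and Lombardo (2024), among others. On the information side, Riazanov and Vyalyiy (2017) proved that $I(J:K)$ is at most the logarithm of the rank of the table. Lavi (2026) refined this bound by taking the marginals into account, and extended it to entrywise moduli of low-rank matrices. These two results concern the total information and require an exact rank condition.

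We know of no earlier sharp bound on the partial sums of Definition 2 for non-linear $\varphi$. Theorem 2 gives one for the barycentric eigenvalues. Theorem 4, the main result, shows that the entropic inequality $\mu_1+\dots+\mu_r\le\ln r$ holds for all tables iff $r\ge8$. As in Schur's test, the proofs dominate a low-rank array by a row term plus a column term, and then apply (1).

## 2 Main results

**Definition 4** A distortion is **root-concave** if $H(z):=\varphi(z^2)/z$ is concave on $(0,\infty)$.

**Property 2** *Let $\varphi$ be root-concave, $m\ge1$ and $\theta:=2m\varphi'(m)/\varphi(m)-1$. Then $0\le\theta\le1$ and*
$$\varphi(q)\le\varphi(m)\Big[(1-\theta)\sqrt{q/m}+\theta\,q/m\Big]\qquad\forall q\ge0.\tag{6}$$
*Also, $\theta<1$ whenever $\varphi(m)<m$, and both $\varphi(m)/m$ and $m/\varphi(m)^2$ are non-increasing in $m$.*

*Proof:* Inequality (6) says that $H$ lies below its tangent at $\sqrt m$. As $H\ge0$, this tangent has non-negative slope and intercept, that is $0\le\theta\le1$. The two monotonicity statements follow by logarithmic differentiation. If $\theta=1$, then (6) at $q=1$ gives $\varphi(m)\ge m$. □

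**Theorem 1.** *The power distortion is root-concave iff $\frac12\le\beta\le1$. The entropic distortion is root-concave, and for $m>1$ it satisfies*
$$G:=\varphi(m)<m,\qquad \theta=\frac{m-G}{G(G-1)}.\tag{7}$$

*Proof:* In the power case $H(z)=z^{2\beta-1}$, whence the first claim.

The entropic $\varphi$ is smooth on $(0,\infty)$, because the zero of $\psi$ at 1 is exactly double. For $q\neq1$ put $s:=\varphi(q)-1$ and $R:=(q-1)/s$. From $\ln q<q-1$ we get $\psi(q)<(q-1)^2$, so that $R>1$. In particular $G<m$.

Differentiating $s^2=\psi$ gives $2ss'=\ln q=(s^2+q-1)/q$, that is $2qs'=s+R$. This yields the value of $\theta$, and shows that $H'(z)=(R-1)/q$ at $q=z^2$. A second differentiation gives
$$-2sq^2\,\frac{d}{dq}\frac{R-1}{q}=R^2-2+s(R-2)=\frac{[(R^2-1)^2-q]+(q-1)(R-1)^2}{R^2}.$$
For $q>1$, the standard inequality $\ln q\le(q-1)/\sqrt q$ gives $R^2-1\ge\sqrt q$, so both terms of the numerator are non-negative. For $q<1$ that inequality is reversed, so $0<R^2-1\le\sqrt q$ and both terms are non-positive. Since $s$ has the sign of $q-1$, the function $H'$ is non-increasing. □

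The next lemma will identify all cases of equality.

**Lemma 1.** *Let $m$ be an integer. If $q$ takes only the values $0$ and $m$, and has rank at most $m$, then the table is an $m$-block table.*

*Proof:* We use a classical fact (Benzécri 1973; Bolla 2013). The singular values of $\sqrt{\rho_j^*\rho_k}\,q_{jk}$ are at most 1, and the multiplicity of 1 is the number of connected components of the bipartite graph of non-zero cells.

Here at most $m$ singular values are non-zero, and their squares sum to $\langle q^2\rangle=m$. There are therefore $m$ components, each of rank one. A rank-one component contains no zero cell, so $q=m$ throughout it. By Property 1, its rows and its columns have mass $1/m$. □

**Theorem 2.** *Let $\varphi$ be root-concave. For every table and every $r\ge1$,*
$$\lambda_1+\dots+\lambda_r\le r\left(\frac{\varphi(r+1)}{r+1}\right)^2.\tag{8}$$
*Equality holds for $(r+1)$-block tables, and only for them if $\varphi(r+1)<r+1$.*

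*Proof:* Put $m:=r+1$ and suppose $\Lambda:=\lambda_1+\dots+\lambda_r>0$. Truncate the weighted singular value decomposition of the barycentered array after $r$ terms, and rescale it to
$$A_{jk}=\sum_{i\le r}\sigma_iu_{ji}v_{ki},\qquad \langle A^2\rangle=\sum_i\sigma_i^2=1.$$
Here $\sigma_i\ge0$, and the $u_{\cdot i}$ and $v_{\cdot i}$ are orthonormal for $\rho^*$ and $\rho$ respectively. The columns of $A$ have mean zero, so $\langle A\rangle=0$ and $\sqrt\Lambda=\langle A\varphi(q)\rangle$.

Since $A_+\le\sum_i\sigma_i(u_{ji}^2+v_{ki}^2)/2$, identity (1) gives $\langle A_+q\rangle\le\sum_i\sigma_i\le\sqrt r$. With $X:=\langle A_+\sqrt q\rangle$, inequality (6) then yields
$$\sqrt\Lambda\le\langle A_+\varphi(q)\rangle\le\varphi(m)\Big[(1-\theta)\frac{X}{\sqrt m}+\theta\frac{\sqrt r}{m}\Big].$$
It remains to show that $X^2\le r/m$.

Let $\pi$ be the $\rho_j^*\rho_k$-weight of the cells where $A>0$. Put $P:=\langle A_+^2\rangle$ and $a:=\langle A_+\rangle=\langle(-A)_+\rangle$. By Cauchy–Schwarz, $a^2\le\pi P$ and $a^2\le(1-\pi)(1-P)$. Averaging these with weights $1-P$ and $P$ gives $a^2\le P(1-P)$. Two more applications of Cauchy–Schwarz give
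$$X^2\le\langle A_+^2\rangle\langle q\rangle=P,\qquad X^2\le a\,\langle A_+q\rangle\le\sqrt{rP(1-P)}.$$
If $P\le r/m$, the first bound suffices. If $P>r/m\ge\frac12$, the second gives $X^2<r/m$. This proves (8), and (5) shows that it is attained.

Suppose that equality holds and $\varphi(m)<m$, so that $\theta<1$. Then $X^2=P=r/m$ and $a^2=P(1-P)$. The latter forces $\pi=1/m$, with $A$ constant on the positive cells and constant on the others. The equality $X^2=P$ makes $\sqrt q$ proportional to $A_+$. Thus $q=m$ on the positive cells and $q=0$ elsewhere, and $A$ is a non-zero multiple of $q-1$. So $q$ has rank at most $m$, and Lemma 1 applies. □

In the central analysis the array $A$ is no longer centered, and the axes may make any angle with the constant direction. The next lemma controls this freedom.

**Lemma 2.** *Let $A$ have rank at most $r$, where $r\geq 1$. Put $B:=A+1$ and $\bar B_j:=\sum_k\rho_kB_{jk}$. For $0<t<1$ and $\kappa:=(2t-1)_+/(1-t)^2$,*
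$$\langle q\max(2tB,\,2t-1)\rangle\le\langle B^2\rangle+rt^2+\kappa\sum_j\rho^*_j(\bar B_j-t)^2.\tag{9}$$

*Proof:* We may assume $r\le|K|$. Write $A_{jk}=x_j\cdot v_k$, with $x_j,v_k\in\mathbb R^r$ and $\sum_k\rho_kv_kv_k'$ equal to the identity matrix. After a rotation, $\sum_k\rho_kv_k=(p,0,\dots,0)$ with $0\le p\le1$. Thus $\bar B_j=1+px_{j1}$. Put
$$w:=1-t,\qquad \nu:=1+\kappa p^2,\qquad \varepsilon:=\frac{p(1+\kappa w)}{\sqrt\nu},\qquad c:=(\varepsilon,0,\dots,0).$$
If $t\le\frac12$, then $\varepsilon=p$. If $t>\frac12$, then $1+\kappa w=t/w$ and $1+\kappa=t^2/w^2$, so that $\varepsilon^2=p^2(1+\kappa)/(1+\kappa p^2)$. In both cases $\varepsilon^2\le1$.

Let $X_j$ be $x_j$ with its first coordinate multiplied by $\sqrt\nu$. Let $Y_k$ be $tv_k$ with its first coordinate divided by $\sqrt\nu$. Then $X_j\cdot Y_k=tA_{jk}$. The array
$$Z_{jk}:=|X_j+c|^2+|Y_k-c|^2+2t-\varepsilon^2$$
satisfies $Z_{jk}\ge2t-1$ and $Z_{jk}-2tB_{jk}=|X_j-Y_k+c|^2\ge0$. By (1), the left side of (9) is therefore at most
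$$\langle Z\rangle=T+(r-1)t^2+\frac{t^2+p^2(1+\kappa w)(1+\kappa w-2t)}{\nu}+2t,$$
where
$$T:=\sum_j\rho_j^*\big[\,|x_j|^2+\kappa p^2x_{j1}^2+2p(1+\kappa w)x_{j1}\big].$$
The right side of (9) equals $T+1+rt^2+\kappa w^2$. Subtracting it from $\langle Z\rangle$ leaves
$$\frac{t^2+p^2(1+\kappa w)(1+\kappa w-2t)}{1+\kappa p^2}-(1+\kappa)w^2.$$
For $t\le\frac12$ this is $-(1-2t)(1-p^2)\le0$. For $t>\frac12$ it vanishes, because $(1+\kappa w)(1+\kappa w-2t)=\kappa t^2$ and $(1+\kappa)w^2=t^2$. □

**Definition 5** For a root-concave $\varphi$ and $m>1$, let $\theta$ be as in Property 2, and set
$$G:=\varphi(m),\qquad t:=\frac Gm,\qquad \omega:=\theta+\frac{1-\theta}{G},\qquad\gamma:=(1-\omega)tG-2t.\tag{10}$$
The **slack** at level $m$ is the function of $B\in\mathbb R$ and $q\ge0$ given by
$$S(B,q):=(1-\omega)B^2+\omega q\max(2tB,\,2t-1)+\gamma q-2(B-1)\varphi(q).\tag{11}$$

Note that $1-\omega=(1-\theta)(G-1)/G$ and $\gamma=t[(1-\theta)(G-1)-2]$. Thus $\gamma>0$ implies $\theta<1$, $G>3$ and $0<\omega<1$.

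**Lemma 3.** *If $\gamma>\omega(1-2t)_+$, then $S\ge0$, and $S$ vanishes only at $(B,q)=(0,0)$ and $(G,m)$.*

*Proof:* For $B\le1$, dropping the last term of (11) gives
$$S\ge(1-\omega)B^2+[\gamma-\omega(1-2t)]\,q,\tag{12}$$
which settles this case.

For $B>1$ the maximum in (11) is $2tB$. Put $b:=B/G$ and $y:=\sqrt{q/m}$, so that $tq=Gy^2$. Inserting (6) into (11) gives $S\ge(1-\theta)\,G\,W$, where
$$\begin{aligned}W&:=(G-1)b^2+2by^2+(G-3)y^2-2Gby+2y\\&\phantom{:}=(G-3)(b-y)^2+2\,(b^2+by^2+y-3by).\end{aligned}\tag{13}$$
The last bracket is non-negative by the inequality of arithmetic and geometric means. As $b>0$, it vanishes only if $b^2=by^2=y$, that is if $b=y=1$. □

**Theorem 3.** *Let $\varphi$ be root-concave, and let $m>1$ be such that $t\le\frac12$ and $\gamma>\omega(1-2t)$. For every table and every $r\ge1$,*
$$\mu_1+\dots+\mu_r\le1+\gamma+r\omega t^2.$$
*If $m=r$, the bound equals $1-2t+rt^2$ and is attained exactly by the $r$-block tables.*

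*Proof:* Let $A$ be optimal in (4), and put $B:=A+1$. By (11) and Lemma 2,
$$\begin{aligned}\mu_1+\dots+\mu_r&=1+\langle2(B-1)\varphi(q)-B^2\rangle\\&=1+\gamma+\omega\,\langle q\max(2tB,2t-1)-B^2\rangle-\langle S(B,q)\rangle\\&\le1+\gamma+r\omega t^2+\omega\kappa\sum_j\rho^*_j(\bar B_j-t)^2-\langle S(B,q)\rangle.\end{aligned}\tag{14}$$
This computation only requires $t<1$. Under our hypotheses $\kappa=0$ and $S\ge0$, which proves the bound.

For $m=r$ we have $tG=rt^2$, so the bound equals $1-2t+rt^2$. By (5), $r$-block tables attain it. Conversely, equality forces $S=0$ in every cell. By Lemma 3, $q$ then takes only the values $0$ and $r$, and $A=tq-1$. The weighted mean of the rows of $A$ is the non-zero constant $t-1$. Hence the row space of $A$ contains the constants, and with them the rows of $q$. Lemma 1 applies. □

**Theorem 4.** *Let $\varphi$ be the entropic distortion.*

a) *For $r\ge8$, every table satisfies*
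$$\mu_1+\dots+\mu_r\le\ln r,$$
*with equality iff it is an $r$-block table.*

b) *For each $r\le7$, some table satisfies $\mu_1+\dots+\mu_r>\ln r$.*

c) *The supremum of $\mu_1$ over all tables is 1. For $2\le r\le7$, the supremum of $\mu_1+\dots+\mu_r$ lies between $1+(r-1)e^{-2}$ and $\ln8-1+r/8$.*

*Proof:* By (3), $G^2-2G=m\ln m-m$. Together with (7), this turns (10) into
$$\omega=\frac m{G^2},\qquad\omega t^2=\frac1m,\qquad\gamma=\ln m-2,\qquad\gamma-\omega(1-2t)=(1-\omega)\ln m-1.$$
We shall prove that, for all integers $m\ge8$ and $r\ge1$,
$$\mu_1+\dots+\mu_r\le\ln m-1+\frac rm,\tag{15}$$
and that for $m=r$ equality characterizes $r$-block tables. This gives a).

*The case $m\ge9$.* We have $4.4<\varphi(9)<4.5$, so that $t<\frac12$ and $\omega<\frac12$ at $m=9$. By Property 2, the same holds for all $m\ge9$. Then $(1-\omega)\ln m>\ln3>1$, and Theorem 3 applies.

*The case $m=8$.* Here $G=1+\sqrt{8\ln8-7}$ lies between $4.104$ and $4.1042$. It follows that
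$$\tfrac12<t<0.5131,\qquad\theta<0.31,\qquad\omega<0.475,\qquad\kappa<0.11,\qquad\gamma>0.079.$$
Lemma 3 still applies, but now $\kappa>0$, and the corresponding term of (14) must be absorbed by the slack. We claim that
$$(B-tq)^2\le(15+4q)\,S(B,q)\qquad\forall B\in\mathbb R,\ q\ge0.\tag{16}$$

For $B\le1$, (12) gives $S\ge(1-\omega)B^2+\gamma q$. By Cauchy–Schwarz,
$$(B-tq)^2\le\Big(\frac1{1-\omega}+\frac{t^2}{\gamma}\,q\Big)S\le(2+4q)\,S.$$

For $B>1$, (13) and $G>4$ give $(b-y)^2\le W$. We also have the identity
$$W=(G-1-y)(b-y)^2+y(y-1)^2+y(b-1)^2,$$
so that $y(y-1)^2\le W+y(b-y)^2\le(1+y)W$. Therefore
$$(b-y^2)^2\le2(b-y)^2+2y^2(y-1)^2\le2(1+y+y^2)W\le\big(\tfrac52+4y^2\big)W.$$
Now $B-tq=G(b-y^2)$, $y^2=q/8$ and $G/(1-\theta)<6$. Hence $(B-tq)^2\le(15+3q)S$, which completes the proof of (16).

Since $\bar B_j-t=\sum_k\rho_k(B_{jk}-tq_{jk})$, Cauchy–Schwarz, (16) and Property 1 give
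$$(\bar B_j-t)^2\le19\sum_k\rho_kS(B_{jk},q_{jk}).$$
Thus (14) becomes
$$\mu_1+\dots+\mu_r\le\ln8-1+\frac r8-(1-19\omega\kappa)\langle S\rangle,$$
where $19\omega\kappa<0.993$. This proves (15). Equality again forces $S=0$ in every cell, and for $r=8$ we conclude as in Theorem 3.

*Proof of b).* The case $r=1$ is trivial. For $r\ge2$, take the diagonal table with $r$ masses $(1-\epsilon)/r$ and one mass $\epsilon$. As $\epsilon\to0$,
$$I(J:K)=\ln r+\epsilon\,(\ln(1/\epsilon)+1-\ln r)+o(\epsilon).$$
The matrix $M$ is symmetric and preserves the plane spanned by $(1,\dots,1,0)/\sqrt r$ and $(0,\dots,0,1)$. In this basis its off-diagonal entry is $-\sqrt{\epsilon(1-\epsilon)}$. Its first diagonal entry tends to $\varphi(r)/r-1\ne0$, and its second is $d:=\epsilon\sqrt{\psi(1/\epsilon)}$, which tends to 0.

Hence $M$ has an eigenvalue $d+O(\epsilon)$, whose square is $\epsilon(\ln(1/\epsilon)-1)+o(\epsilon)$. The squares of the other $r$ eigenvalues sum to
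$$\ln r+(2-\ln r)\,\epsilon+o(\epsilon).$$
As $7<e^2$, this exceeds $\ln r$ for $r\le7$ and small $\epsilon$.

*Proof of c).* For $2\le r\le7$ the upper bound is (15) with $m=8$.

For the lower bound, with $1\le r\le7$, take the diagonal table with $r-1$ masses $e^{-2}$ and $N$ equal masses $\delta$ sharing the remainder. Let $B=\varphi(e^2)$ on the first $r-1$ diagonal cells and $B=0$ elsewhere. Then $A=B-1$ has rank at most $r$, and (4) gives
$$\mu_1+\dots+\mu_r\ge1+(r-1)e^{-2}-2N\delta^2\varphi(1/\delta).$$
The last term tends to 0 as $N\to\infty$, since $N\delta\le1$ and $\varphi(q)=o(q)$.

It remains to show that $\mu_1\le1$. Let $u_j$ and $v_k$ have weighted mean square 1 and weighted means $\bar u$ and $\bar v$. Put $c:=(\bar v-\bar u)/2$ and
$$Z_{jk}:=\tfrac12(u_j+c)^2+\tfrac12(v_k-c)^2\ge\tfrac14(u_j+v_k)^2\ge u_jv_k.$$
By (6) with $m=1$ and $\sqrt q\le(1+q)/2$, every row and column of $\varphi(q)$ has mean at most 1. Consequently
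$$\langle\varphi(q)uv\rangle\le\langle\varphi(q)Z\rangle\le\langle Z\rangle=1-\tfrac14(\bar u-\bar v)^2.$$
Thus $\langle(\varphi(q)-1)uv\rangle\le1-\frac14(\bar u+\bar v)^2\le1$. □

## 3 Examples and comments

**a)** For the entropic distortion, Theorem 2 reads
$$\lambda_1+\dots+\lambda_r\le\frac{r}{(r+1)^2}\Big(1+\sqrt{(r+1)\ln(r+1)-r}\Big)^2.$$
The maxima for $r=1,2,3$ are about $0.657$, $1.016$ and $1.263$ nats.

In the central analysis a plane carries less than $1.33$ nats, and displaying $L>\ln8$ nats requires at least $e^L$ axes. For any table with 5 nats of mutual information, the first plane thus shows less than 27% of the central inertia, and at least 55 axes are needed to reach 80%.

**b)** The numbers $\sqrt{2n}\,M_{jk}$, in the entropic case, are the Poisson deviance residuals of the independence model. Principal components of deviance residuals are used for instance with single-cell counts (Townes et al. 2019). For $r\ge8$, Theorem 4 says that the $r$ largest squared singular values of the Poisson residual matrix sum to at most $2n\ln r$. Equivalently,
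$$I(J:K)\le\ln r+\langle(\varphi(q)-1-A)^2\rangle\qquad\text{whenever }\operatorname{rank}A\le r.$$
This is a counterpart of the bound of Riazanov and Vyalyiy. Their hypothesis on the rank of the table is replaced by an additive term, the squared distance from the residuals to the arrays of rank at most $r$.

**c)** The familiar inequality $I(J:K)\le\ln(1+\chi^2/n)$ does not hold axis by axis. Take the incidence table of a projective plane of order $s$. Its chi-square eigenvalues all equal $s/(s+1)^2$, which tends to 0. Its quotients take only the values 0 and $(s^2+s+1)/(s+1)$, so the entropic distortion gives $\varphi(q)=tq$ with $t\to0$. Hence $\mu_1\ge(1-t)^2\to1$.

Thus a central axis can carry almost one nat merely because the table is sparse. The same effect drives the lower bound in Theorem 4c.

**d)** Another Euclidean coding of the quotients cannot remove the logarithmic ceiling. Let $\Phi:[0,\infty)\to\mathbb R^d$ be any map with $|\Phi(q)|^2=\psi(q)$. The quotient dissimilarity $\sum_k\rho_k|\Phi(q_{jk})-\Phi(q_{j'k})|^2$ again has central inertia $I(J:K)$. We claim that, *for $r\ge8$, any $r$ central axes carry at most $\ln r+1/(\ln r-2)$.*

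Indeed, put $\gamma:=\ln r-2$. From $\ln(q/r)\le q/r-1$ we get
$$\psi(q)\le1+\gamma q+\frac{q^2}r\le(1+\gamma q)\Big(1+\frac{q}{\gamma r}\Big).$$
Let $v^1,\dots,v^r:K\to\mathbb R^d$ be $\rho$-orthonormal axes, and put $N_k:=\sum_i|v^i_k|^2$, so that $\sum_k\rho_kN_k=r$. Every unit vector $v$ in their span obeys $|v_k|^2\le N_k$. By Cauchy–Schwarz,
$$\Big(\sum_k\rho_k\,\Phi(q_{jk})\cdot v_k\Big)^2\le(1+\gamma)\Big(1+\frac1{\gamma r}\sum_k\rho_kq_{jk}N_k\Big).$$
Maximizing over $v$ and averaging over $j$ bounds the projected inertia by $(1+\gamma)(1+1/\gamma)$, as claimed. An $r$-block table has $r$ distinct rows, and so displays $\ln r$ for every such $\Phi$.

**e)** For power distortions with $\frac12\le\beta\le1$, Theorem 2 gives the sharp bound
$$\lambda_1+\dots+\lambda_r\le r\,(r+1)^{2\beta-2}.$$
It runs from $r/(r+1)$ in the Hellinger case to $r$ in the chi-square case. For no other exponent does it hold for all $r$:

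1. If $\beta<\frac12$, the right side tends to 0 as $r\to\infty$.
2. If $\beta>1$, the diagonal table with masses $\epsilon$ and $1-\epsilon$ has $\lambda_1\ge(1-\epsilon)\epsilon^{2-2\beta}$, which is unbounded.

For $\frac12\le\beta<1$ and $r$ large enough, Theorem 3 with $m=r$ gives the sharp central bound
$$\mu_1+\dots+\mu_r\le1-2r^{\beta-1}+r^{2\beta-1}.$$
Indeed $t\to0$, and $\gamma\to\infty$ when $\beta>\frac12$. When $\beta=\frac12$, we have $\omega=t=r^{-1/2}$ and $\gamma=1-3t$, so the hypotheses hold for all $r\ge12$.

## 4 Conclusion

The entropic dissimilarity represents the whole mutual information, but the number of axes needed to display it grows at least exponentially with the amount displayed. Two points deserve mention:

- A low percentage of inertia on an entropic map may be unavoidable. The displayed inertia should also be compared with the ceilings of Theorems 2 and 4, which play the role of the bound $\lambda_i\le1$ in Correspondence Analysis.
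- The choice of origin affects which tables are extremal. About the barycenter, equal blocks are optimal in every dimension. About the average profile, $r$ equal blocks are optimal iff $r>e^2$.

We have not determined the central supremum for $2\le r\le7$. We conjecture that it equals $1+e^{-2}$ for the plane.
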